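# Approximating Optimal Password Composition Policies: A Conditional Threshold at $k/\log k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocki, Komanduri, Procaccia and Sheffet showed how to combine positive rules into the password policy that best resists $k$ guesses, provided that $k$ is constant. They left the approximability for larger $k$ open. We determine it in both of their user models, under complexity assumptions.

Our main result concerns the normalization model, where not even an approximation scheme had been excluded. For every $\epsilon>0$ and all large $k$, we achieve ratio $\epsilon k/\log k$ in polynomial time. Ratio $k/\log^{1+\epsilon}k$ is impossible under the randomized Satisfiability Hypothesis, and ratio $o(k/\log k)$ is impossible under the Strongish Planted Clique Hypothesis. Under the latter hypothesis, our tradeoff between ratio and running time is optimal up to a constant in the exponent.

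In the ranking model the logarithm cannot be saved: a polynomial-time $o(k)$-approximation exists if and only if $\mathrm{FPT}=\mathrm{W[P]}$, even for blacklists. We also show that neither of the two constant-factor approximations that Blocki et al. asked about exists unless $\mathrm P=\mathrm{NP}$.

## 1. Introduction

Consider an administrator who must decide which passwords her site will accept. She has a list of candidate rules, such as "at least fourteen characters" or "at least two symbols", and good data on what her users like. If an attacker gets only three guesses per account, she can efficiently find the best union of these rules with an algorithm of Blocki, Komanduri, Procaccia and Sheffet [2013], henceforth BKPS. But an attacker who returns every day may accumulate thousands of guesses, and the number of guesses appears in the exponent of that algorithm's running time.

BKPS proved that the exact problem is NP-hard when the number $k$ of guesses is large. Our administrator might settle for a policy that loses twice as many accounts as the best one. The obvious shortcut is to optimize against a constant number of guesses, but this only guarantees a ratio proportional to $k$. We ask:

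> *How much better than this shortcut can an efficient algorithm do?*

Under the assumptions below, the answer is a logarithmic factor in one user model and a constant factor in the other.

### 1.1 Our Model

We use the model of BKPS unchanged.

**Goal.** A policy is a set of allowed passwords. We minimize the fraction of users who choose one of its $k$ most popular passwords.

**User model.** In the *ranking model*, every user takes the first allowed password on her own list. In the *normalization model*, one distribution over passwords is conditioned on the allowed set.

**Policy structure.** A rule is a set of passwords. A policy either allows a union of *positive* rules or bans a union of *negative* rules. With *singleton* rules, any blacklist is possible.

### 1.2 Our Results

Let $L$ be the length of the input. For positive rules in the normalization model, we find an $\alpha$-approximation in time
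$$L^{O(1+k/(\alpha\log\alpha))}$$
for every integer $2\le\alpha\le k$ (Theorem 4.1). Our main contribution is a matching reduction, which has two consequences (Theorem 4.3). Under the Strongish Planted Clique Hypothesis (SPCH), the exponent is optimal up to a constant, so polynomial time stops at ratio $\Theta(k/\log k)$. Under the randomized Satisfiability Hypothesis (SH), a worst-case assumption, this threshold is correct up to a factor $\log^\epsilon k$.

Two simpler reductions answer the technical questions that close the paper of BKPS. They asked for a constant-factor approximation with positive rules in the ranking model. With negative rules in the normalization model, they asked for a constant-factor approximation and for an algorithm subexponential in the number $m$ of rules.

**Table I.** Approximability in polynomial time. Here $\epsilon>0$ is any constant, and $k$ is large in the first two rows.

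| Setting | Hardness in BKPS | Achievable ratio | Hardness here |
|---|---|---|---|
| Ranking; singleton or positive rules | some constant (Unique Games Conjecture) | $\epsilon k$ (from BKPS) | every constant unless P = NP; $o(k)$ unless FPT = W[P] (Thm 3.2) |
| Normalization; positive rules | exact solution only | $\epsilon k/\log k$ (Thm 4.1) | $k/\log^{1+\epsilon}k$ under SH; $o(k/\log k)$ under SPCH (Thm 4.3) |
| Normalization; negative rules, $k=1$ | some constant | | $m^{1-\epsilon}$ unless P = NP; no exact $2^{o(m)}L^{O(1)}$-time algorithm unless FPT = W[1] (Thm 4.6) |

### 1.3 Related Work

The normalization model underlies the experiments of BKPS, and Blocki and Liu [2023] use it to compare policies statistically. Johnson et al. [2020] study the automatic selection of policies. We know of no improvement to the approximation bounds of BKPS.

The closest techniques come from parameterized approximation. Guruswami, Lin, Ren and Zheng [2026] approximate depth-three monotone satisfiability greedily, using the fact that a solution of size $j$ has only $2^j$ subsets. Their averaging argument is the case $T=1$ of our Claim 4.2. Manurangsi, Rubinstein and Schramm [2021] introduced SPCH and derived tight hardness results for densest subgraph and subhypergraph problems. We use one of their theorems, and our use of small cliques as hyperedges follows this line of work.

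Those problems fix the size of a solution. A password policy, in contrast, may allow exponentially more popular passwords than the optimum does, and make up for them by allowing more rare ones. We control such policies by a random sparsification. It is related in spirit to the subsampling of Dinitz, Kortsarz and Raz [2016] and to the threshold graphs of Lin [2018]. Our passage from 3SAT to a dense problem is a form of birthday repetition [Aaronson et al. 2014]. The gap in the ranking model comes from Marx [2013].

## 2. A Model of Policies and Their Approximation

There are $N$ passwords and $m$ rules $R_1,\dots,R_m$, all listed explicitly. The input includes $k\le N$. A set $S\subseteq[m]$ of active rules defines the policy $\mathcal A_S=\bigcup_{a\in S}R_a$ if the rules are positive, and the complement of this union if they are negative. Policies must be nonempty. We write $p(k,\mathcal A)$ for the largest total probability of at most $k$ passwords under the policy $\mathcal A$.

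- *The ranking model.* The input lists the rankings of $n$ users. The probability of $w$ is the fraction of users whose first allowed password is $w$.
- *The normalization model.* Each password has a positive rational weight. Let $\mu(\mathcal A)$ be the weight of $\mathcal A$, and let $\mathrm{top}_k(\mathcal A)$ be the largest weight of at most $k$ of its members. Then $p(k,\mathcal A)=\mathrm{top}_k(\mathcal A)/\mu(\mathcal A)$, so the weights need not sum to one.

A policy is an *$\alpha$-approximation* if its value is at most $\alpha$ times the optimum. Logarithms are binary. Ratios $\alpha(k)$ are computable functions, and little-$o$ bounds on running time are effective, as is customary.

For the classes $\mathrm{FPT}\subseteq\mathrm{W[1]}\subseteq\mathrm{W[P]}$, see Flum and Grohe [2006]. Subexponential algorithms for 3SAT were announced in 2026 (see MIT Hardness Group et al. [2026]), so we do not assume the Exponential Time Hypothesis. We use the following two hypotheses, both for randomized algorithms.

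**SH** (randomized form of the hypothesis of Stearns and Hunt [1990]). For no $\epsilon>0$ can satisfiability of 3CNF formulas with at most $z$ variables and clauses be decided, with bounded error, in time $O(2^{z^{1-\epsilon}})$.

**SPCH** [Manurangsi et al. 2021]. For some $\beta\in(0,1/2)$, no $\nu^{o(\log\nu)}$-time algorithm accepts $G(\nu,1/2)$ with probability at most $1/3$, yet accepts with probability at least $2/3$ when a clique of size $\lceil\nu^\beta\rceil$ is planted.

## 3. Ranking Model: Approximability

### 3.1 Positive Rules: Optimizing for Fewer Guesses

The algorithm GuessAndCheck of BKPS minimizes $p(t,\cdot)$ in time $L^{O(t)}$. It enumerates guesses, each consisting of $t$ passwords and a threshold. Every guess is turned into a candidate policy in polynomial time, and some candidate is optimal. With $t$ constant, the next claim gives ratio $\epsilon k$.

**Claim 3.1.** *If $t\le k$, a policy that minimizes $p(t,\cdot)$ is a $(k/t)$-approximation for $p(k,\cdot)$.*

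*Proof.* For such a policy $\mathcal A$ and any policy $\mathcal A'$, we have $p(k,\mathcal A)\le\frac kt p(t,\mathcal A)\le\frac kt p(t,\mathcal A')\le\frac kt p(k,\mathcal A')$. ∎

### 3.2 Singleton Rules: Hardness of Approximation for Large $k$

**Theorem 3.2.** *The following hold in the ranking model, both for singleton rules and for positive rules.*

*(a) For every constant $\alpha$, finding an $\alpha$-approximation is NP-hard.*

*(b) A polynomial-time algorithm with ratio $o(k)$ exists if and only if $\mathrm{FPT}=\mathrm{W[P]}$.*

The idea is that a blacklist can simulate a monotone circuit. For such a circuit $C$, let $\mathrm{opt}(C)$ be the least number of ones in an accepted input.

**Lemma 3.3.** *Given $C$ and $k$, one can construct in time polynomial in $|C|$ and $k$ an instance with singleton rules, and a number $\lambda>0$, such that:*

1. *if $\mathrm{opt}(C)\le t$, some policy has $p(k,\mathcal A)\le(t+1)\lambda$;*
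2. *if $\mathrm{opt}(C)\ge k$, every policy has $p(k,\mathcal A)\ge k\lambda$.*

*Proof.* We count the inputs among the gates. A set $Z$ of gates satisfies the *requirement* $(g,Y)$ if $g\notin Z$ or $Y\cap Z\ne\emptyset$. We impose the following requirements:

- $(g,\{g'\})$ for every AND gate $g$ and each of its children $g'$;
- $(g,Y)$ for every OR gate $g$ with set of children $Y$;
- $(g,\{\text{output}\})$ for every gate $g$ other than the output.

The true gates of an accepted input satisfy all requirements. Conversely, suppose a nonempty $Z$ satisfies them, and set exactly the inputs in $Z$ to one. By induction every gate of $Z$ is true, and $Z$ contains the output.

Let $q$ be the number of requirements plus the number of inputs. Set $h=kq$ and $M=kh$. Each gate $g$ gets a pool $P_g$ of $M$ numbered passwords. Each requirement $(g,Y)$ gets a group of $M$ users, who rank whole pools one after another. User $i$ of the group ranks the pools of $Y$ first, then $P_g$, then the remaining pools. She ranks $P_g$ in numerical order, and begins every other pool with its $i$th password. Each input $g$ gets a group of $h$ users, defined in the same way with $Y=\emptyset$. Let $\lambda=h/n$.

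For (1), take an accepted input with at most $t$ ones and allow the pools of its true gates. The groups of the true inputs contain at most $th$ users. In every other group, user $i$ chooses the $i$th password of some pool. These groups therefore put at most $q$ users on any one password. Hence any $k$ passwords are chosen by at most $th+kq=(t+1)h$ users.

For (2), let $Z\ne\emptyset$ be the set of gates whose pools meet $\mathcal A$. If $Z$ violates a requirement, all $kh$ users of its group choose the same password. Otherwise $Z$ contains at least $k$ inputs. The group of each such input $g$ puts $h$ users on the first allowed password of $P_g$. ∎

*Proof of Theorem 3.2.* It suffices to prove hardness for singleton rules and to give the algorithm for positive rules.

(a) For every integer constant $c$, it is NP-hard to distinguish Set Cover instances that have a cover of a given size $t$ from those that have no cover smaller than $ct$ (see Dinur and Steurer [2014]). Such an instance is a monotone CNF formula. Apply Lemma 3.3 with $k=ct$, where $c>2\alpha$. The resulting gap is $k/(t+1)>\alpha$.

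(b) Deciding whether $\mathrm{opt}(C)\le t$ is W[P]-complete with parameter $t$ [Flum and Grohe 2006]. For $k>t$, the reduction of Marx [2013] constructs in time $f(k)|C|^{O(1)}$ a monotone circuit $C'$ such that $\mathrm{opt}(C')\le t$ if $\mathrm{opt}(C)\le t$, and $\mathrm{opt}(C')\ge k$ otherwise (see also Guruswami et al. [2026, Theorem 5.4]). Given an algorithm with ratio $\alpha(k)=o(k)$, search for $k>t$ with $\alpha(k)<k/(t+1)$, and apply Lemma 3.3 to $C'$. This decides whether $\mathrm{opt}(C)\le t$ in fixed-parameter time.

Conversely, suppose $\mathrm{FPT}=\mathrm{W[P]}$. A guess of GuessAndCheck has $O(t\log L)$ bits. So it is in W[P] to decide whether a given prefix extends to a guess whose policy has at most a given value. By trying all $n$ values and fixing the bits in turn, we minimize $p(t,\cdot)$ in time $f(t)L^{O(1)}$. We may take $f$ increasing and time-constructible. Choose the largest $t\le k$ with $f(t)\le k$, or $t=1$ if there is none. The running time is polynomial, and Claim 3.1 gives ratio $k/t=o(k)$. ∎

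## 4. Normalization Model: Approximability

BKPS solve the singleton case of this model exactly. We show that positive rules lie between that case and the ranking model, and then turn to negative rules.

### 4.1 Positive Rules: Saving a Logarithmic Factor

**Theorem 4.1.** *For positive rules in the normalization model and integers $2\le\alpha\le k$, an $\alpha$-approximation can be found deterministically in time $L^{O(1+k/(\alpha\log\alpha))}$. In particular, for every fixed $\epsilon>0$ and all large $k$, ratio $\epsilon k/\log k$ is achievable in polynomial time.*

The algorithm guesses which passwords count as heavy. Once it has paid for the heavy passwords of a few rules, it activates every rule that contains no other heavy password. It repeats this step greedily.

> **Algorithm 1: CloseAndCover**
>
> **Input:** weights, positive rules, $k$, and $\alpha\ge8$.
>
> **Initialize:** $g\gets\lfloor\alpha/4\rfloor$, $j\gets\lceil4k/\alpha\rceil$, $T\gets\lceil j/\lfloor\log g\rfloor\rceil$. Sort the passwords by nonincreasing weight.
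>
> **For** each prefix $H$ of the sorted list:
>
> 1. For each $\mathbf a\in[m]^T$, let $U(\mathbf a)=H\cap(R_{a_1}\cup\dots\cup R_{a_T})$. Let $B(\mathbf a)$ be the union of all rules $R$ with $R\cap H\subseteq U(\mathbf a)$.
> 2. For each $W\in\{\mu(U(\mathbf a)):\mathbf a\in[m]^T\}$, start from $\mathcal A=\emptyset$ and repeat $g$ times: among tuples with $\mu(U(\mathbf a))\le W$, choose one that maximizes $\mu(B(\mathbf a)\setminus\mathcal A)$, and add $B(\mathbf a)$ to $\mathcal A$. Record the final $\mathcal A$.
>
> **Return** the best recorded policy.

**Claim 4.2.** *Suppose $|H\cap\mathcal A_S|\le j$. For every $Z\subseteq\mathcal A_S$ there is $\mathbf a\in S^T$ with $\mu(Z\cap B(\mathbf a))\ge2^{-j/T}\mu(Z)$.*

*Proof.* Assume $Z\neq\emptyset$, and assign to each password of $Z$ an active rule that contains it. Draw $T$ passwords from $Z$ independently, in proportion to weight, and let $\mathbf b$ be the tuple of their rules. The set $U(\mathbf b)$ takes at most $2^j$ values. So for some fixed $\mathbf a\in S^T$ it equals $U(\mathbf a)$ with probability at least $2^{-j}$. Whenever it does, all $T$ drawn passwords lie in $B(\mathbf a)$. Thus $\big(\mu(Z\cap B(\mathbf a))/\mu(Z)\big)^T\ge2^{-j}$. ∎

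*Proof of Theorem 4.1.* Let $\mathcal A^*=\mathcal A_{S^*}$ be optimal and let $W^*=\mathrm{top}_k(\mathcal A^*)$. First suppose $\alpha\ge8$, so that $j\le k$.

Consider the prefix $H$ that ends at the $j$th password of $\mathcal A^*$, or the whole list if $|\mathcal A^*|<j$. Then $|H\cap\mathcal A^*|\le j$ and $\mu(H\cap\mathcal A^*)\le W^*$. Every password outside $H$ weighs at most $W^*/j$. Consider the budget
$$W=\max_{\mathbf a\in(S^*)^T}\mu(U(\mathbf a))\le W^*.$$

Since $2^{j/T}\le g$, Claim 4.2 with $Z=\mathcal A^*\setminus\mathcal A$ shows that each greedy step gains at least $(\mu(\mathcal A^*)-\mu(\mathcal A))/g$. After $g$ steps,
$$\mu(\mathcal A)\ge\big(1-(1-1/g)^g\big)\mu(\mathcal A^*)\ge\mu(\mathcal A^*)/2.$$
Each step adds weight at most $W^*$ inside $H$, so $\mathrm{top}_k(\mathcal A)\le gW^*+kW^*/j$. The ratio is therefore at most $2(g+k/j)\le\alpha$. The running time is $m^{2T}L^{O(1)}$, and $T=O(1+k/(\alpha\log\alpha))$.

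For $\alpha<8$ we solve the problem exactly in time $L^{O(k)}$. Try every prefix $H$ and every $U\subseteq H$ of size at most $k$, and activate all rules with $R\cap H\subseteq U$. Take the prefix defined above with $j=k$, and take $U=H\cap\mathcal A^*$. The resulting policy contains $\mathcal A^*$ and has the same $\mathrm{top}_k$, so it is optimal. ∎

### 4.2 Positive Rules: A Matching Lower Bound

**Theorem 4.3.** *Consider positive rules in the normalization model.*

*(a) Assume SH. For no $\epsilon>0$ does a polynomial-time algorithm achieve ratio $k/\log^{1+\epsilon}k$ for all large $k$.*

*(b) Assume SPCH. Let $\alpha=\alpha(k)\ge2$ be a nondecreasing integer function with $k/(\alpha\log\alpha)\to\infty$. No algorithm finds an $\alpha$-approximation in time $f(k)L^{o(k/(\alpha\log\alpha))}$, for any function $f$. In particular, no polynomial-time algorithm achieves ratio $o(k/\log k)$.*

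Both parts follow from one unconditional reduction. Let $\Gamma$ be a graph whose vertices are partitioned into $t$ nonempty independent sets, called *colors*. A *transversal* contains one vertex of each color. It is *$\delta$-complete* if fewer than $\delta t^2$ ordered pairs of its distinct vertices are nonadjacent.

**Theorem 4.4.** *For every rational $\delta\in(0,1)$ there is a constant $c$ with the following property. Given such a graph $\Gamma$ with $\nu$ vertices and $t\ge c$ colors, and integers $\alpha\ge2$ and $k\ge8\alpha t$, a randomized algorithm constructs in time $(\nu k^t)^{c\log\alpha}$ an instance with positive rules in the normalization model. If $\Gamma$ has a $t$-clique, then with probability at least $2/3$, every $\alpha$-approximation for $k$ guesses can be converted into a $\delta$-complete transversal, in time polynomial in the size of the instance.*

In the reduction, vertices become heavy passwords. A clique on $O(\log\alpha)$ vertices unlocks a pool of light passwords, and a $t$-clique unlocks every pool. The difficulty is that an approximate policy may allow as many as $k$ vertices, and a set that large can contain many small cliques without containing a nearly complete transversal. The next lemma lets us break every such set into pieces of size about $t$. Its proof is in the appendix.

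**Lemma 4.5.** *Fix a rational $\eta\in(0,1]$, and let $t\ge2/\eta$ and $k\ge2$. In randomized time $(\nu k^t)^{O(1/\eta)}$ one can construct a graph $G$ on $V=V(\Gamma)\times[Q]$, for some $Q\ge k$, whose edges all project to edges of $\Gamma$. With probability at least $2/3$, both of the following hold.*

1. *If $\Gamma$ has a $t$-clique, so does $G$.*
2. *Every nonempty $J\subseteq V$ with $|J|\le k$ contains a vertex with at most $(1+\eta)t-1$ neighbors in $J$.*

*Proof of Theorem 4.4.* Apply Lemma 4.5 with $\eta=\delta/8$. Vertices of $G$ inherit their colors from $\Gamma$. Let $r=2s+1$ be the least positive odd integer with
$$r(1-\eta)^s\le\frac1{8\alpha}.\tag{1}$$
Then $r=O(\log\alpha)$, with a constant that depends only on $\delta$.

**The instance.** Every vertex of $G$ is a password of weight $1$. For every color sequence $I\in[t]^r$ there is a separate pool $P_I$ of $k|V|$ passwords, each of weight $1/k$. The pools have total weight
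$$M=t^r|V|\ge|V|\ge k\ge8\alpha t.$$
For every sequence $(v_1,\dots,v_r)\in V^r$ whose entries are pairwise equal or adjacent, we create the rule
$$\{v_1,\dots,v_r\}\cup P_{(\mathrm{color}(v_1),\dots,\mathrm{color}(v_r))}.$$
The construction takes time $|V|^{O(r)}=(\nu k^t)^{O(\log\alpha)}$. From now on, assume that $\Gamma$ has a $t$-clique and that both conclusions of the lemma hold.

**The optimum is small.** Activate the rules whose vertices all lie in one fixed $t$-clique of $G$. This allows $t$ vertices and every pool, so the value is at most $(t+1)/M$. Hence every $\alpha$-approximation $\mathcal A$ satisfies
$$p(k,\mathcal A)\le2\alpha t/M.\tag{2}$$

**A good policy splits into small pieces.** Let $J=\mathcal A\cap V$, which is nonempty. All passwords together weigh at most $2M$. So $|J|>k$ would give $p(k,\mathcal A)\ge k/(2M)\ge4\alpha t/M$, contradicting (2). Thus $|J|\le k$, and consequently $\mathrm{top}_k(\mathcal A)\ge|J|$.

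Order $J$ by repeatedly deleting a vertex of minimum degree in the remaining induced subgraph. Let $\Lambda_v$ consist of $v$ and its later neighbors in $J$. By Lemma 4.5, $|\Lambda_v|\le(1+\eta)t$. Say that $\Lambda_v$ *realizes* a pair $(i,i')\in[t]^2$ if it contains vertices of colors $i$ and $i'$ that are equal or adjacent.

**Some piece realizes more than $(1-\eta)t^2$ pairs.** Suppose not. Take an active rule with sequence $(v_1,\dots,v_r)$, and let $v$ be the entry that comes first in our order. All entries lie in $\Lambda_v$. Remove one position occupied by $v$, and split the other $2s$ positions into consecutive pairs. The rule's color sequence is then determined by $v$, the removed position, and $s$ pairs realized by $\Lambda_v$. By (1), the number of allowed pools is at most
$$|J|\cdot r\cdot\big((1-\eta)t^2\big)^s\le\frac{|J|\,t^r}{8\alpha t}.$$
Each pool weighs $M/t^r$, so
$$\mu(\mathcal A)\le|J|\Big(1+\frac M{8\alpha t}\Big)\le\frac{|J|\,M}{4\alpha t}.$$
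This gives $p(k,\mathcal A)\ge4\alpha t/M$, again contradicting (2).

**Decoding.** By inspecting all pieces, we find one, $\Lambda$, that fails to realize fewer than $\eta t^2$ pairs. Let $c_0$ colors be absent from $\Lambda$, and let $c_2$ colors occur in it at least twice. At least $c_0t$ pairs are unrealized, so $c_0<\eta t$. Moreover $t-c_0+c_2\le|\Lambda|\le(1+\eta)t$, so $c_2<2\eta t$.

For each color that occurs exactly once in $\Lambda$, take the projection of its vertex to $\Gamma$. For the other colors take arbitrary vertices. A nonadjacent pair of this transversal either involves one of the other colors or is unrealized. The number of such ordered pairs is less than $2\cdot3\eta t^2+\eta t^2<\delta t^2$. ∎

*Proof of Theorem 4.3(a).* Suppose such an algorithm exists. We may assume that $\epsilon\le1$ and that $\epsilon$ is rational.

We use the quasilinear PCP theorem [Ben-Sasson and Sudan 2008; Dinur 2007] in its bounded-degree form. There are constants $\gamma\in(0,1)$ and $d$, and a polynomial-time reduction that maps a 3CNF formula of size $z$ to a system of $\ell\le z\log^{O(1)}z$ constraints over a fixed alphabet. Each constraint involves two variables, and each variable occurs in between $1$ and $d$ constraints. A satisfiable formula gives a satisfiable system. For an unsatisfiable formula, every assignment violates at least $\gamma\ell$ constraints. We take $\gamma$ rational, and by taking disjoint copies we may assume $\ell\ge z$.

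Let $t=\lceil\ell^{1/5}\rceil$. Place the at most $2\ell$ variables independently and uniformly into $t$ groups. The number of constraints between two given groups, or within one given group, has mean at most $2\ell/t^2$. Its variance is at most $4d\ell/t^2$, because each constraint shares a variable with at most $2d$ constraints, itself included. By Chebyshev's inequality and a union bound, all these numbers are at most $4\ell/t^2$, except with probability $O(t^4/\ell)=o(1)$. Likewise, every group has at most $4\ell/t$ variables with probability $1-o(1)$. We reject if either bound fails.

The vertices of color $i$ in $\Gamma$ are the assignments to group $i$. Two vertices of different colors are adjacent if they satisfy all constraints between their groups. Thus $\log\nu=O(\ell/t)$, and a satisfiable formula gives a $t$-clique. Set $\delta=\gamma/4$. For large $\ell$, a $\delta$-complete transversal violates at most
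$$(\delta t^2/2+t)\cdot4\ell/t^2<\gamma\ell$$
constraints, so it certifies that the formula is satisfiable.

Set $k=2^{\lceil(16t)^{1/(1+\epsilon)}\rceil}$ and $\alpha=\lceil k/(16t)\rceil$. Then $k/\log^{1+\epsilon}k\le\alpha$, and for large $\ell$ we have $\alpha\ge2$ and $k\ge8\alpha t$. Apply Theorem 4.4 and the assumed algorithm, and accept if they produce a $\delta$-complete transversal. Unsatisfiable formulas are never accepted. Satisfiable ones are accepted with probability at least $2/3-o(1)$. The logarithm of the running time is
$$O\big((\ell/t+t\log k)\log k\big)=O\big(\ell\,t^{-\epsilon/(1+\epsilon)}\big)=O\big(\ell^{1-\epsilon/10}\big).$$
Since $\ell\le z\log^{O(1)}z$, this contradicts SH. ∎

*Proof of Theorem 4.3(b).* We use Theorem 8 of Manurangsi et al. [2021]. Under SPCH, no algorithm running in time $f(t)\nu^{o(t)}$ approximates Densest $t$-Subgraph within a constant factor, even on $\nu$-vertex graphs promised to contain a $t$-clique. Their reduction is randomized and also excludes randomized algorithms.

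Suppose an algorithm as in (b) exists, and take a graph with a $t$-clique, where $t$ is large. Color its vertices uniformly at random with $t$ colors and delete all monochromatic edges. The clique survives with probability $t!/t^t\ge e^{-t}$.

Let $k$ be the least integer with $k\ge8\alpha(k)t$. By minimality and monotonicity, $k/\alpha\le8t+1$. As $t\to\infty$ we have $k\to\infty$, and so $\log\alpha=o(k/\alpha)=o(t)$.

Apply Theorem 4.4 with $\delta=1/4$, followed by the assumed algorithm. Repeat the whole experiment $O(e^t)$ times, discarding trials that fail. With probability at least $0.99$ we obtain a $\frac14$-complete transversal, which spans at least half of the $\binom t2$ possible edges. For some function $f'$, the total time is
$$f'(t)\,\nu^{O(\log\alpha)\cdot(1+o(t/\log\alpha))}=f'(t)\,\nu^{o(t)},$$
a contradiction.

Finally, any ratio $o(k/\log k)$ is bounded by a nondecreasing integer function $\alpha\ge2$ that is still $o(k/\log k)$: round up and take running maxima. For this function $k/(\alpha\log\alpha)\to\infty$, so polynomial time is excluded. ∎

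### 4.3 Negative Rules: Hardness for $k=1$

BKPS reduce from Independent Set to obtain polynomial hardness in the ranking model. A reduction from the complementary problem works in the normalization model too.

**Theorem 4.6.** *Consider negative rules in the normalization model, with $k=1$.*

*(a) For every $\epsilon>0$, finding an $m^{1-\epsilon}$-approximation is NP-hard.*

*(b) Unless $\mathrm{FPT}=\mathrm{W[1]}$, the optimum cannot be computed in time $2^{o(m)}L^{O(1)}$.*

*Proof.* Take a graph on $\nu$ vertices and let $M=\nu^2$. Each vertex gets a pool of $M$ passwords of weight $1$. Each non-edge gets one password of weight $M$. For a vertex set $X$, let the rule $R(X)$ contain the pools of $X$ and the passwords of all non-edges that meet $X$.

Activate some rules of this form, and let $Z$ be the set of vertices outside all their sets $X$. The policy allows exactly the pools of $Z$ and the non-edges within $Z$. If $Z$ is a clique, the value is $1/(M|Z|)$. Otherwise the value is at least $1/M$, since all passwords together weigh at most $M\nu^2$.

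(a) Use the $m=\nu$ rules $R(\{v\})$. The optimum is $1/(M\omega)$, where $\omega$ is the clique number. An $\alpha$-approximation yields a clique of size at least $\omega/\alpha$, namely $Z$ or a single vertex. Approximating Clique within $\nu^{1-\epsilon}$ is NP-hard [Zuckerman 2007].

(b) Deciding whether a $t$-partite graph has a $t$-clique is W[1]-hard. Let $t\ge2$, and name the vertices by strings of $b=\lceil\log\nu\rceil$ bits. For every part, position and bit value, use the rule $R(X)$, where $X$ consists of the vertices of that part with that value in that position. Thus $m=2tb$.

Every transversal can occur as $Z$: in each part, activate the rules that disagree with the name of the chosen vertex. So the optimum equals $1/(Mt)$ exactly when there is a $t$-clique. Once $m$ exceeds a computable function of $t$, we have $2^{o(m)}\le2^{m/t}=O(\nu^2)$. The assumed algorithm would therefore be fixed-parameter tractable. ∎

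## 5. Discussion

**Where does the logarithm come from?** In the normalization model, the rules of an optimal policy fall into at most $2^j$ classes according to which of its $j$ heaviest passwords they contain. An algorithm can pay for these classes separately, which is affordable until $j$ is about $\log k$. In the ranking model the benefit of a rule depends on which other rules are active, and Lemma 3.3 builds whole circuits from this dependence.

**The assumptions.** Theorem 4.3 is unlikely to be replaceable by an NP-hardness proof, because Theorem 4.1 achieves every ratio $k/\log^{O(1)}k$ in quasipolynomial time. The exact threshold rests on an average-case hypothesis. Our worst-case bound leaves a factor $\log^\epsilon k$.

**Open questions.**

1. Does $\mathrm{FPT}\ne\mathrm{W[1]}$ suffice to exclude ratio $o(k/\log k)$ in the normalization model?
2. Our hard instances have many rules with carefully designed overlaps. Which properties of the rules used in practice permit a constant ratio for large $k$?

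## Appendix A. Missing Proof

*Proof of Lemma 4.5.* Let $Q=2^{tu}$, where $u$ is the least positive integer for which
$$Q^{\eta/2}\ge16\,\nu\,k^{2t}.$$
Then $Q=(\nu k^t)^{O(1/\eta)}$, $Q\ge k$ and $Q\ge16\cdot2^t$. Every pair of vertices of $V$ that projects to an edge of $\Gamma$ becomes an edge of $G$ independently, with probability $\rho=4^{-u}=Q^{-2/t}$.

**Property 1.** Fix a $t$-clique of $\Gamma$. It has $Q^t$ lifts to $V$. Let $X$ count those that are cliques of $G$. Two lifts that share exactly $i$ vertices share $\binom i2$ potential edges, so their indicators are independent when $i\le1$. There are at most $Q^t\binom tiQ^{t-i}$ such ordered pairs. By Chebyshev's inequality,
$$\Pr[X=0]\le\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{i=2}^t\binom tiQ^{-i}\rho^{-\binom i2}=\sum_{i=2}^t\binom tiQ^{-i(t+1-i)/t}\le\frac{2^t}Q\le\frac1{16}.$$
Here we used $i(t+1-i)\ge t$ for $1\le i\le t$.

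**Property 2.** For $1\le j\le k$, let $e_j=\lceil(1+\eta/2)tj/2\rceil$, which is at most $tj$. The probability that some $j$ vertices span at least $e_j$ edges is at most
$$(\nu Q)^j\,(j^2)^{e_j}\,\rho^{e_j}\le\big(\nu Q\cdot k^{2t}\cdot Q^{-1-\eta/2}\big)^j\le16^{-j}.$$
Sum over $j$. Except with probability $1/15$, every nonempty set of at most $k$ vertices induces a subgraph of average degree less than $(1+\eta/2)t$. This is at most $(1+\eta)t-1$, because $t\ge2/\eta$.

Both properties hold with probability at least $1-\frac1{16}-\frac1{15}>\frac23$. ∎
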